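# The Optimal Convergence Rate of Local Streaming Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the streaming stochastic block model, vertices arrive in random order, and an algorithm may revise its estimates only within distance $R$ of each arrival. For two symmetric communities with side information, streaming belief propagation (StreamBP) is known to match offline belief propagation of the same radius, and hence to become optimal as $R\to\infty$. We determine the smallest excess mean squared error achievable at every radius, up to a constant factor. Our lower bound applies even to algorithms with unlimited global memory, and StreamBP attains it. The optimal error is exponentially smaller than that of offline belief propagation, and its exponent has a phase transition. For large average degree $d$ we also obtain the sharp rate for classification accuracy, where streaming gains a factor of order $d^R$.

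## 1 Introduction

Community detection asks for the hidden classes of the vertices of a network. When the network grows one vertex at a time, it is natural to revise the estimates only near each new vertex. Wu et al. [WBL+21] formalized this constraint in the streaming stochastic block model. They introduced StreamBP, which updates belief propagation (BP) messages within distance $R$ of each arrival. For two symmetric communities with side information, they proved that it is asymptotically at least as accurate as offline BP of radius $R$. They regard offline BP as an oracle benchmark, which they do not expect StreamBP to outperform.

Offline BP becomes Bayes optimal as $R\to\infty$. This was proved in three regimes in [MX16], in further regimes in [ACGP21], and for all parameters by Yu and Polyanskiy [YP22]. The same therefore holds for StreamBP. These results do not determine what is achievable at a given update radius. To our knowledge, no lower bound on the rate was known for streaming algorithms with side information, and no upper bound beyond the comparison with offline BP.

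Our contributions are as follows. Here $d>1$ is the average degree, and $0<\kappa_0<\kappa<1$ are constants defined in Section 2.

*Fundamental limits of local updates.* Every algorithm that changes estimates only within distance $R$ of each arrival has excess mean squared error at least of order $\varepsilon_R$. This explicit rate equals $\max(\kappa/d,\kappa_0)^R$ up to a power of $R$. The algorithm may read the entire past at every step; see Theorem 1.

*Optimality of streaming belief propagation.* The excess error of StreamBP has order exactly $\varepsilon_R$, while that of offline BP has order exactly $\kappa^R$; see Theorem 2. Thus the comparison in [WBL+21] can be improved by an exponential factor. Beyond that, no algorithm can save more than an additive constant in the radius.

*A phase transition.* Both terms of the maximum occur; see Proposition 2. In one phase the error comes from the last few arrivals. In the other it comes from thin parts of the graph, which are rarely updated.

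*Estimation accuracy.* The accuracy gap of any algorithm with update radius $R$ is at least of order $(\kappa/d)^R$. StreamBP attains this bound under an explicit condition, which holds for large $d$ at any fixed signal-to-noise ratio; see Theorem 3.

Throughout, $n\to\infty$ with $R$ fixed. Algorithms are compared at equal radius, not at equal running time.

We use several known ideas. The constant $\kappa$ is the stability parameter of the cavity method [MM09]. We study it through a spine decomposition [LPP95] and the stringy tree lemma [EKPS00], which also underlies [YP22]. The passage from a finite susceptibility to exponential decay is classical [Sim80]. The three cases in our rate parallel those for harmonic moments of branching processes [NV03]. For accuracy we use Li's Fourier decay theorem [Li22], which is applied to a different tree recursion in [GW26].

## 2 Streaming stochastic block model

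Each of $n$ vertices has an independent uniform label $\tau_v\in\{\pm1\}$. Given the labels, pairs are joined independently, with probability $a/n$ if their labels agree and $b/n$ otherwise. The side information $Y_v$ equals $\tau_v$ with probability $1-\alpha$ and $-\tau_v$ otherwise, independently. Vertices arrive in a uniformly random order $v(1),\dots,v(n)$. At time $t$ one has seen the induced graph $G(t)$ on the first $t$ vertices and their side information.

We always assume $a,b>0$, $a\ne b$, $a+b>2$ and $0<\alpha<1/2$. Put
$$d=\frac{a+b}2,\quad \theta=\frac{a-b}{a+b},\quad h=\frac12\log\frac{1-\alpha}{\alpha},\quad F(x)=\operatorname{artanh}(\theta\tanh x).$$
Let $\beta=\operatorname{artanh}|\theta|$, so that $|F|\le\beta$.

### 2.1 Definitions and notations

Constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $a,b,\alpha$.

An algorithm $\mathcal A$ outputs estimates $\hat x_v\in[-1,1]$ and $\hat\tau_v\in\{\pm1\}$. Let $X^n_v=\mathbb E[\tau_v\mid G(n),Y]$. The mean squared error of $\mathcal A$ exceeds the Bayes risk by
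$$\Delta_n(\mathcal A)=\frac1n\sum_v\mathbb E(X_v^n-\hat x_v)^2 .$$
Let $Q_n(\mathcal A)=n^{-1}\sum_v\mathbb P(\hat\tau_v=\tau_v)$, and let $Q_n^*$ be its maximum over all algorithms. As in [MX16], we do not maximize over relabelings, since the side information identifies the two classes. Then
$$Q_n^*-Q_n(\mathcal A)=\frac1n\sum_v\mathbb E\big[|X_v^n|;\ \hat\tau_vX_v^n<0\big].$$

The local limit of the graph is a Poisson$(d)$ Galton–Watson tree $T$ with root $o$ [MNS15]. Labels are broadcast with correlation $\theta$ along each edge, and arrival times are independent uniform variables. Let $q$ be the extinction probability and $D$ the number of children of the root. Write $|v|$ for depth, $T_v$ for the tree of descendants of $v$, and $T(r)=\{v:|v|\le r\}$.

For a subtree $U\ni o$, put $X_U=\mathbb E[\tau_o\mid T,Y_U]$ and $X=X_T$. Then $X=\tanh M_o$, where the messages $M_u=\operatorname{artanh}\mathbb E[\tau_u\mid T_u,Y_{T_u}]$ satisfy
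$$M_u=hY_u+\sum_{w\text{ child of }u}F(M_w).$$
Set $\xi=\tau_oM_o$. By symmetry, $(T,\xi)$ is independent of $\tau_o$.

Let $(s_j)$ be the stationary $\pm1$ Markov chain with uniform marginals and $\mathbb Es_js_{j+1}=\theta$. Define
$$Z_\ell(x_0,\dots,x_{\ell-1})=\mathbb E\exp\Big(\sum_{j<\ell}s_jx_j\Big).$$
Take independent copies $(B_j,\xi_j)$ of $(T,\xi)$ and an independent copy $(\sigma_j)$ of the chain. Put $H_j=\sigma_j\xi_j$ and
$$W_\ell=(d\theta^2)^\ell\,Z_\ell(H_0,\dots,H_{\ell-1})^{-4},\qquad W_0=1.$$
The two exponents are
$$\kappa=\lim_{\ell\to\infty}(\mathbb EW_\ell)^{1/\ell},\qquad \kappa_0=\lim_{\ell\to\infty}\mathbb E[W_\ell;\ B_0,\dots,B_{\ell-1}\text{ finite}]^{1/\ell}.$$
They measure the decay of squared influence along all paths, and along paths with no infinite side branch.

**Proposition 1.** *The limits exist, $0<\kappa_0<\kappa<1$, and $\kappa_0\le d\theta^2q$.*

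Define $\gamma>0$ by $\kappa/\kappa_0=d^\gamma$. For $R\ge1$, let
$$\varepsilon_R=\begin{cases}(\kappa/d)^R&\text{if }\gamma>1,\\ R\,(\kappa/d)^R&\text{if }\gamma=1,\\ R^{\gamma-1}\kappa_0^R&\text{if }\gamma<1.\end{cases}$$

## 3 Local streaming algorithms

**Definition 1.** An algorithm has *$R$-local updates* if, at time $t$, it changes the estimates only at vertices within distance $R$ of $v(t)$ in $G(t)$. The new values may depend on everything seen so far and on an independent random seed.

This is a vertex-arrival version of the dynamic-LOCAL model [AEL+23]. It includes the $R$-local streaming algorithms of [WBL+21], whose final output at $v$ can be computed when the information at $v$ last changes. It also includes their algorithms with summary statistics, with no regularity assumption.

**Theorem 1.** *For every $R\ge1$ and every algorithm $\mathcal A$ with $R$-local updates,*
$$\liminf_{n\to\infty}\Delta_n(\mathcal A)\gtrsim\varepsilon_R .$$

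The obstruction is that a vertex at distance $R+1$ from $o$ may arrive after the last update at $o$. A typical ball has about $d^R$ vertices, so this happens with probability about $d^{-R}$. In a thin ball it is far more likely. The value of $\gamma$ decides which kind of ball dominates.

**Proposition 2.**

1. *Fix $\alpha$ and $d\theta^2$. For all sufficiently large $d$,*
$$d^2|\theta|q<\kappa. \tag{1}$$
*Condition (1) implies $\gamma>1$.*
2. *Fix $\alpha$ and $d$. Then $\gamma\to0$ as $b\to0$.*

## 4 Streaming belief propagation

The BP update of a message is
$$M_{u\to w}\leftarrow hY_u+\sum_{x\in\partial u\setminus\{w\}}F(M_{x\to u}).$$
When $v(t)$ arrives, StreamBP first updates the messages into $v(t)$. Then, for $r=1,\dots,R$, it updates the message into each vertex at distance $r$ from $v(t)$, along a shortest path from $v(t)$. It outputs
$$\hat x_u=\tanh\Big(hY_u+\sum_{x\in\partial u}F(M_{x\to u})\Big),\qquad \hat\tau_u=\operatorname{sign}\hat x_u.$$
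Call this algorithm $\mathcal A_R$. Offline BP, denoted by $\mathcal A_R^{\rm off}$, starts from $M_{u\to w}=hY_u$, runs $R-1$ parallel rounds on $G(n)$, and uses the same output rule. On a tree it computes $X_{T(R)}$.

**Theorem 2.** *For every $R\ge1$,*
$$\lim_{n\to\infty}\Delta_n(\mathcal A_R)\asymp\varepsilon_R,\qquad \lim_{n\to\infty}\Delta_n(\mathcal A^{\rm off}_R)\asymp\kappa^R .$$

Since $\varepsilon_{R+r}\le(1+r)\kappa^r\varepsilon_R$, the two theorems give the following.

**Corollary 1.** *There is $r_0=r_0(a,b,\alpha)$ such that, for every $R$, StreamBP of radius $R+r_0$ has asymptotically smaller mean squared error than every algorithm with $R$-local updates. To match StreamBP of radius $R$, offline BP needs radius*
$$\Big(1+\frac{\min(\gamma,1)\log d}{\log(1/\kappa)}\Big)R+O(\log(R+1)).$$

**Remark 1.** Offline BP is asymptotically the best estimator based on the ball of radius $R$. The bounded-distance variant StreamBP\* of [WBL+21] uses only that ball. Its excess error is therefore at least of order $\kappa^R$, so it gives up the whole exponential gain.

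We turn to the fraction of correct labels.

**Theorem 3.** *For every $R\ge1$ and every algorithm $\mathcal A$ with $R$-local updates,*
$$\liminf_{n\to\infty}\big(Q_n^*-Q_n(\mathcal A)\big)\gtrsim(\kappa/d)^R .$$
*If (1) holds, then*
$$\lim_{n\to\infty}\big(Q_n^*-Q_n(\mathcal A_R)\big)\asymp(\kappa/d)^R,\qquad \lim_{n\to\infty}\big(Q_n^*-Q_n(\mathcal A^{\rm off}_R)\big)\asymp\kappa^R .$$

When (1) fails, Theorem 2 still bounds the accuracy gap of StreamBP by $C\sqrt{\varepsilon_R}$. We do not determine its exact order in that case.

## References

- [ACGP21] E. Abbe, E. Cornacchia, Y. Gu, Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. COLT, 2021.
- [AEL+23] A. Akbari, N. Eslami, H. Lievonen, D. Melnyk, J. Särkijärvi, J. Suomela. Locality in online, dynamic, sequential, and distributed graph algorithms. ICALP, 2023.
- [EKPS00] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.
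- [GW26] Sharp threshold for the emergence of absolutely continuous spectrum in Galton–Watson trees. arXiv:2612.26946, 2026.
- [Li22] J. Li. Fourier decay, renewal theorem and spectral gaps for random walks on split semisimple Lie groups. *Ann. Sci. Éc. Norm. Supér.* 55, 2022. arXiv:1811.06484.
- [LPP95] R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* 23, 1995.
- [MM09] M. Mézard, A. Montanari. *Information, Physics, and Computation.* Oxford, 2009.
- [MNS15] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.
- [MX16] E. Mossel, J. Xu. Local algorithms for block models with side information. ITCS, 2016.
- [NV03] P. Ney, A. Vidyashankar. Harmonic moments and large deviation rates for supercritical branching processes. *Ann. Appl. Probab.* 13, 2003.
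- [Sim80] B. Simon. Correlation inequalities and the decay of correlations in ferromagnets. *Comm. Math. Phys.* 77, 1980.
- [WBL+21] Y. Wu, M. Bateni, A. Linhares, F. Almeida, A. Montanari, A. Norouzi-Fard, J. Tardos. Streaming belief propagation for community detection. NeurIPS, 2021. arXiv:2106.04805.
- [YP22] Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.

## Appendix A. Definitions and technical lemmas

### A.1 Reduction to the tree

Let $o$ be a uniform vertex of $G(n)$, and let $X_o^{n,L}$ be the output of offline BP of radius $L$. The following lemma is a standard consequence of [YP22].

**Lemma A.1.** $\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb E(X_o^n-X_o^{n,L})^2=0$.

*Proof.* Theorem 1 of [YP22] states that the distributional BP recursion with side information converges weakly to the same limit from every nontrivial symmetric initialization. Let $X_L^+$ be the posterior mean of $\tau_o$ given $T$, $Y_{T(L)}$ and the true labels at depth $L$. It follows that
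$$\mathbb E(X_L^+-X_{T(L)})^2=\mathbb E(X_L^+)^2-\mathbb EX_{T(L)}^2\to0.$$

In the graph, reveal all labels at distance at least $L$ from $o$. With high probability the ball is a tree. The posterior of the remaining labels is then the tree posterior multiplied by a factor for the absent edges. That factor is constant up to $1+o_P(1)$, because the ball has $O_P(1)$ vertices and both classes have size $n/2+o_P(n)$.

The resulting posterior mean is thus $X_L^+ +o_P(1)$. Its conditional expectation given $(G(n),Y)$ is $X_o^n$, so Jensen's inequality finishes the proof. ∎

Both losses in Section 2.1 are Lipschitz in $X_o^n$. We may therefore replace $X_o^n$ by $X_o^{n,L}$, let $n\to\infty$, and then let $L\to\infty$.

### A.2 Influence along a path

Let $o=u_0,\dots,u_\ell=v$ be a downward path. For $j<\ell$, its $j$th *bush* is $B_j=T_{u_j}\setminus T_{u_{j+1}}$, and its $j$th *field* is $H_j=M_{u_j}-F(M_{u_{j+1}})$.

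Offspring numbers are Poisson. Hence an expected sum over $|v|=\ell$ equals $d^\ell$ times an expectation for one path whose bushes, and $T_v$, are independent copies of $T$. Under this *spine law*, $(B_j,H_j)$ are distributed as in Section 2.1. A "function of a bush" means a function of its unlabeled shape.

**Lemma A.2.**

1. *$Z_\ell\ge1$, $Z_\ell(-x)=Z_\ell(x)$, and $\log Z_\ell$ is 1-Lipschitz in each coordinate.*
2. *$1-|\theta|\le Z_{\ell+m}(x,y)/(Z_\ell(x)Z_m(y))\le1+|\theta|$.*
3. *Hold the fields fixed and change $\tanh M_v$ from $x$ to $x'$. The absolute change in $X$ is $\asymp|\theta|^\ell Z_\ell^{-2}|x-x'|$.*

*Proof.* Part 1 follows from the definition and Jensen's inequality. For part 2, the law of the chain has density $1+\theta s_{\ell-1}s_\ell$ with respect to that of two independent blocks.

For part 3, let $K_{st}=\mathbb E_s[e^{\sum_j s_jH_j};\,s_0=s,\,s_{\ell-1}=t]$, with expectation over the chain. The matrix $2K$ is a product of $\ell-1$ transition matrices and of diagonal matrices with determinant one. So $4\det K=\theta^{\ell-1}$. Moreover,
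$$X=\frac{\sum_{s,t}sK_{st}(1+\theta xt)}{Z(x)},\qquad Z(x)=\sum_{s,t}K_{st}(1+\theta xt)\asymp Z_\ell .$$
The change in $X$ is therefore exactly $\theta^\ell(x'-x)/(Z(x)Z(x'))$. ∎

We record three consequences.

*Factorization.* After multiplying the fields of each block by its first spine label, consecutive blocks are independent. Let $f\ge0$ be a function of the first $\ell$ bushes, and $g\ge0$ a function of the next $m$. Then
$$\mathbb E[W_{\ell+m}fg]\asymp\mathbb E[W_\ell f]\,\mathbb E[W_mg],\tag{2}$$
with the indices of $g$ shifted on the right.

*Replacing one bush.* Let $W^{(j)}$ be $W_\ell$ with $H_j$ set to zero. Applying part 2 on both sides of $j$ gives $W_\ell\asymp W^{(j)}\cosh^{-4}H_j$. If the root of $B_j$ has $D_j$ children, then $|H_j|\le h+\beta D_j$, so
$$e^{-4\beta D_j}W^{(j)}\lesssim W_\ell\lesssim W^{(j)}.\tag{3}$$
Let $\mathcal H_j$ be generated by the spine labels and the other bushes, with their labels and observations. For $g\ge0$, (3) gives
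$$\mathbb E[W_\ell\,g(B_j)\mid\mathcal H_j]\lesssim\mathbb Eg(T)\cdot\mathbb E[W_\ell;\,B_j\in\mathcal S\mid\mathcal H_j].\tag{4}$$
Here $\mathcal S$ may be the one-vertex tree, the finite trees, the infinite trees, or all trees.

*Flipping one observation.* Let $X^v$ be $X$ computed with $Y_v$ flipped. The flip changes $\tanh M_v$ in absolute value by $\tanh(S+h)-\tanh(S-h)$, where $S=M_v-hY_v$. This is a positive even function of $S$, so it is independent of the bushes and their fields. By part 3, for $\ell\ge1$ and any function $f\ge0$ of the bushes,
$$\mathbb E\sum_{|v|=\ell}(X-X^v)^2f\asymp\mathbb E[W_\ell f].\tag{5}$$

### A.3 Proof of Proposition 1

By (2) and Fekete's lemma, applied in both directions, the limits exist and are positive, and
$$\mathbb EW_\ell\asymp\kappa^\ell,\qquad \mathbb E[W_\ell;\text{ all bushes finite}]\asymp\kappa_0^\ell.\tag{6}$$
Apply (4) with $g=1$ and $\mathcal S$ the infinite trees. Each requirement that a bush be finite then loses a factor $1-c$, so $\kappa_0<\kappa$. Also, $Z_\ell\ge1$ gives $\kappa_0\le d\theta^2q$.

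To prove $\kappa<1$, we show that on every fixed finite tree
$$\sum_v\mathbb E(X-X^v)^2\le4.\tag{7}$$

The stringy tree lemma ([EKPS00]; see [YP22, Theorem 8]) compares two ways of sending a bit through independent binary-input symmetric channels. In the first, the bit is flipped once with probability $\phi$ and then sent through all the channels. In the second, it is flipped independently before each channel. The lemma states that the first experiment is a degradation of the second.

Flips commute with the edge channels, so we can apply the lemma at each vertex from the root downward. Thus flipping $\tau_o$ before broadcasting is a degradation of flipping each $Y_v$ independently with probability $\phi$. Let $\Phi(\phi)$ be the second moment of the posterior mean in the latter experiment. Then
$$\Phi(\phi)\ge(1-2\phi)^2\Phi(0),\qquad\text{so}\qquad \Phi'(0)\ge-4.$$

Write $\Phi=\sum_yN(y)^2/P(y)$, where $P(y)$ is the probability of observing $y$ and $N(y)=\mathbb E[\tau_o;\,y\text{ is observed}]$. Let $y^v$ be $y$ flipped at $v$. At $\phi=0$ we have $P'(y)=\sum_v(P(y^v)-P(y))$, and likewise for $N$. Hence
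$$\Phi'(0)=\sum_y\big(2X(y)N'(y)-X(y)^2P'(y)\big)=-\sum_v\mathbb E(X-X^v)^2 .$$
This proves (7).

By martingale convergence of the messages and Fatou's lemma, (7) also holds on $T$. Now (5) and (6) give $\sum_\ell\kappa^\ell<\infty$. ∎

### A.4 A weighted harmonic moment

Under the spine law of length $\ell$, the sizes of $T(\ell-1)$ and $T(\ell)$ are
$$N_\ell=\sum_{j<\ell}|B_j(\ell-1-j)|,\qquad N_\ell^+=1+\sum_{j<\ell}|B_j(\ell-j)|.$$

**Lemma A.3.** *For $\ell\ge1$, we have $\mathbb E[W_\ell/N_\ell]\lesssim\varepsilon_\ell\lesssim\mathbb E[W_\ell/N_\ell^+]$.*

*Proof.* Splitting the sum at $d^r=\ell$ shows that
$$\varepsilon_\ell\asymp\sum_{r=1}^\ell\frac{\kappa^r\kappa_0^{\ell-r}}{\ell+d^r}=\kappa_0^\ell\sum_{r=1}^\ell\frac{d^{\gamma r}}{\ell+d^r}.\tag{8}$$

*Lower bound.* Let $\mathcal E_r$ be the event that the first infinite bush is $B_{\ell-r}$. By (2) and (6), $\mathbb E[W_\ell;\mathcal E_r]\asymp\kappa^r\kappa_0^{\ell-r}$.

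Since $d>1$, we have $\mathbb E[|T|;T\text{ finite}]<\infty$ and $\mathbb E|T(k)|\lesssim d^k$. Applying (4) to each summand of $N_\ell^+$ gives
$$\mathbb E[W_\ell N_\ell^+;\mathcal E_r]\lesssim(\ell+d^r)\,\mathbb E[W_\ell;\mathcal E_r].$$
By Cauchy–Schwarz, $\mathbb E[W_\ell/N_\ell^+;\mathcal E_r]$ is at least a constant times the $r$th term of (8). These events are disjoint, so we may sum over $r$.

*Upper bound.* Let $G_k$ be the size of generation $k$ of $T$. We claim that, for some $\eta<1$ and all $r,m\ge0$,
$$\mathbb P(0<G_{r+m}\le d^r)\lesssim\eta^m.\tag{9}$$
Let $\varphi_k$ be the $k$th iterate of $\varphi(s)=e^{d(s-1)}$, and take $s=1-d^{-r}/2$. Since $s^{d^r}\ge1/2$, the probability in (9) is at most $2(\varphi_{r+m}(s)-\varphi_{r+m}(0))$. Iterating
$$\frac1{1-\varphi(x)}\le1+\frac1{d(1-x)}$$
gives $\varphi_r(s)\le s_*$ for a constant $s_*<1$. The probability is therefore at most $2(\varphi_m(s_*)-\varphi_m(0))$. Both terms converge geometrically to $q$, because $\varphi'(q)<1$. This proves (9).

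Suppose $N_\ell\le d^r$, where $1\le r\le\ell$. Each $B_j$ with $j<\ell-r$ is then either finite or satisfies the event in (9) with $m=\ell-1-j-r$. Applying (4) to these bushes in turn yields
$$\mathbb E[W_\ell;N_\ell\le d^r]\le\prod_{m\ge0}(1+C\eta^m)\;\mathbb E[W_\ell;\,B_j\text{ finite for }j<\ell-r]\lesssim\kappa^r\kappa_0^{\ell-r}.$$
Since $N_\ell\ge\ell$, we also have
$$\frac1{N_\ell}\lesssim\frac1{\ell+d^\ell}+\sum_{r=1}^\ell\frac{\mathbf 1\{N_\ell\le d^r\}}{\ell+d^r}.$$
Multiply by $W_\ell$, take expectations, and use (8). ∎

## Appendix B. Analysis of local streaming algorithms

### B.1 Proof of Theorem 1

Let $v$ be the last vertex to arrive among those within distance $R+1$ of $o$ in $G(n)$. Let $\mathcal L$ be the event that its distance is exactly $R+1$. Distances in $G(t)$ are at least those in $G(n)$. So on $\mathcal L$, the final estimate at $o$ is fixed before $v$ arrives.

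Condition on the graph sequence, the seed, and all side information except $Y_v$. On $\mathcal L$ this determines $\hat x_o$, while each value of $Y_v$ still has probability at least $\alpha$. For $L>R$, let $x,x'$ be the two corresponding values of $X_o^{n,L}$. Then
$$\mathbb E(X_o^{n,L}-\hat x_o)^2\ge\alpha(1-\alpha)\,\mathbb E[(x-x')^2;\mathcal L].$$

Given the graph and the side information, $v$ is uniform in the ball of radius $R+1$. Let $n\to\infty$ and then $L\to\infty$. Lemma A.1, local convergence and bounded convergence give
$$\liminf_n\Delta_n(\mathcal A)\gtrsim\mathbb E\sum_{|v|=R+1}\frac{(X-X^v)^2}{|T(R+1)|}\asymp\mathbb E\Big[\frac{W_{R+1}}{N^+_{R+1}}\Big]\gtrsim\varepsilon_R .$$
The last two steps use (5), Lemma A.3 and $\varepsilon_{R+1}\asymp\varepsilon_R$. ∎

### B.2 Proof of Proposition 2

*Part 1.* Since $Z_\ell\le\exp\sum_j|H_j|$, we have $\kappa\ge d\theta^2e^{-4\mathbb E|\xi|}$. The variable $\xi-h\tau_oY_o$ is compound Poisson. Its mean has absolute value at most $d|\theta|\beta$, and its variance is at most $d\beta^2$.

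Both bounds stay bounded as $d\to\infty$ with $d\theta^2$ fixed. So $\kappa$ is bounded below, while $q$ decays exponentially in $d$. This gives (1). Under (1), $\kappa_0\le d\theta^2q<\kappa/d$, which means $\gamma>1$.

*Part 2.* Here $\theta\to1$. Put $z=2\sqrt{\alpha(1-\alpha)}$ and $z_*=\mathbb Ez^{|T|}>0$, with $z^\infty=0$.

Since $2M_o$ is the log-likelihood ratio of a symmetric channel, the measure $\nu(dx)=e^{-x}\mathbb P(\xi\in dx)$ is even. The fields therefore have joint law $Z_\ell\,\nu^{\otimes\ell}$. Hence $\mathbb EZ_\ell^{-4}\le\mathbb EZ_\ell^{-1}=\nu(\mathbb R)^\ell$. By Jensen's inequality,
$$\kappa\le d\,\nu(\mathbb R)=d\,\mathbb E\sqrt{1-X^2}\le d\,\mathbb E\sqrt{1-X_{T(r)}^2}.$$
The last expression tends to $d\,\mathbb Ez^{|T(r)|}$ as $\theta\to1$. Letting $r\to\infty$ gives $\limsup\kappa\le dz_*$.

For the other direction, Lemma A.2 gives $Z_{\ell+m}\le2Z_\ell Z_m$. Therefore
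$$\kappa_0^\ell\ge\tfrac1{16}\,\mathbb E[W_\ell;\text{ all bushes finite}].$$
Fix finite bushes of total size $K$. As $\theta\to1$, their labels become equal, and $W_\ell$ converges in law to $d^\ell\cosh^{-4}(hS)$. Here $S$ is a sum of $K$ independent noisy copies of one label, so $\mathbb P(|S|\le1)\ge cz^KK^{-1/2}$.

Apply Fatou's lemma, and then Jensen's inequality under the law tilted by $z^K$. With constants depending only on $d$ and $\alpha$, we get
$$\liminf_{\theta\to1}\kappa_0^\ell\ge c\,d^\ell\,\mathbb E[z^KK^{-1/2}]\ge c'(dz_*)^\ell\ell^{-1/2}.$$
Letting $\ell\to\infty$ gives $\liminf\kappa_0\ge dz_*$. Thus $\kappa/\kappa_0\to1$. ∎

## Appendix C. Analysis of streaming belief propagation

### C.1 The vertices seen by the root

Let $A(u)$ be the set of descendants of $u$ at distance at most $R-1$, including $u$. Let $p$ be the parent of $u$. The arrival of $y$ updates $u\to p$ exactly when $y\in A(u)\cup\{p\}$ and both $p$ and the path from $y$ to $u$ are present. Upward updates along a path that are caused by the same arrival are performed from the bottom up.

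A *chain* from $v$ to an ancestor $u$ is a chronological sequence of updates of the successive edges from $v$ to $u$. Let $V_R$ be the subtree of vertices having a chain to $o$.

By induction on the updates, a newly updated message $u\to p$ is the BP message computed from the vertices whose chains to $u$ are complete. Thus StreamBP outputs $X_{V_R}$. The set $V_R$ depends only on $T$ and the arrival times $t(\cdot)$.

We use two facts. The first is implicit in [WBL+21].

**(F1)** *On a downward path $u_{k-1},\dots,u_\ell$ with at most $R$ edges, there is a chain from $u_\ell$ to $u_{k-1}$ that ends when the last of these vertices arrives. In particular, $T(R)\subseteq V_R$.*

Indeed, $u_j\to u_{j-1}$ is updated at time $\max\{t(u_{j-1}),\dots,t(u_\ell)\}$.

**(F2)** *If $|u|<R$, then $V_R$ contains $V_{R-|u|}(T_u)$, the set obtained by running StreamBP of radius $R-|u|$ on $T_u$ alone.*

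Every update of the smaller run also occurs in the larger one. The last update of a chain to $u$ in the smaller run is caused by some $y$ within distance $R-|u|$ of $u$. To continue the chain to $o$, use the times in (F1) with $t(y)$ added to each maximum.

**Lemma C.1.** *Let $v=u_\ell$ with $\ell=R+i$ and $i\ge1$. Then*
$$\mathbb P(v\notin V_R\mid T)\le2i^2\sum_{k=1}^i\frac1{|A(u_k)|}.$$

*Proof.* Reverse time, so that vertices depart. Only the order matters, so take the departure times to be independent exponentials of rate one. Write $e_k$ for $u_k\to u_{k-1}$. We need updates of $e_1,\dots,e_\ell$ in this order, with ties allowed.

Let $C_k$ be the set of vertices in $A(u_k)$ joined to $u_k$ by a path of present vertices. Keep a pointer $k$, initially $1$. When a vertex of $C_k\cup\{u_{k-1}\}$ departs, increase $k$. Keep increasing it as long as $k\le\ell$ and that vertex belonged to $C_k\cup\{u_{k-1}\}$ just before departing. If the pointer stops at $k\le\ell$, the departed vertex lies outside $S_k=T_{u_k}\cup\{u_{k-1}\}$.

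By induction on departures, every vertex of the current $S_k$ with depth at most $R$ is present. Indeed, such a vertex belongs to $C_k\cup\{u_{k-1}\}$, so its departure moves the pointer past it.

Call a vertex *blocked* if it, or one of its ancestors, has depth greater than $R$ and has departed. Let $\zeta$ be the first time one of the following holds:

- (a) the pointer exceeds $i$;
- (b) one of $u_{R+1},\dots,u_\ell$ has departed;
- (c) for some $j\le i$, more than half of $A(u_j)$ is blocked.

Before $\zeta$, the vertices $u_{k-1},\dots,u_\ell$ are all present. So each increment of the pointer corresponds to an actual update. Moreover, $C_k$ contains every unblocked vertex of $A(u_k)$, so the pointer advances at rate at least $|A(u_k)|/2$. Thus
$$\mathbb E\zeta\le\mu:=2\sum_{k\le i}|A(u_k)|^{-1}.$$

By optional stopping, any given vertex departs by time $\zeta$ with probability at most $\mu$. So (b) holds at $\zeta$ with probability at most $i\mu$. Each vertex of $A(u_j)$ can be blocked by at most $j-1$ vertices. By Markov's inequality, (c) holds at $\zeta$ with probability at most $\sum_{j\le i}2(j-1)\mu=i(i-1)\mu$.

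These two bounds sum to $i^2\mu$. If neither event holds, then $k>i$, and $e_1,\dots,e_{k-1}$ have been updated in order. At most $R$ edges remain, and their endpoints are still present. Fact (F1) completes the chain. ∎

### C.2 The cost of unseen vertices

Put $\omega_r=\mathbb E(X-X_{T(r)})^2$.

**Lemma C.2.** *We have $\omega_R\asymp\kappa^R$ for $R\ge0$. Moreover, let $V\supseteq T(R)$ be a subtree determined by $T$ and the arrival times. Suppose that $\mathbb P(v\notin V\mid T)\le f_\ell$ for $|v|=\ell>R$. Here $f_\ell$ is a function of the bushes that does not decrease when a bush is replaced by a single vertex. Then*
$$\mathbb E(X-X_V)^2\lesssim\sum_{\ell>R}\mathbb E[W_\ell f_\ell].$$

*Proof.* Reveal the observations outside $V$ in breadth-first order. Just before a vertex $v$ of depth $\ell$ is revealed, the observed subtree $U$ contains $T(\ell-1)$ and is disjoint from $T_v$. Let $H_j^U$ and $W_\ell^U$ be the fields and the weight computed from $U$.

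Revealing $Y_v$ changes the input $x$ in Lemma A.2 from $0$ to $\pm\tanh h$. Orthogonality of martingale increments gives
$$\mathbb E(X-X_V)^2\asymp\sum_{\ell>R}d^{-\ell}\,\mathbb E\sum_{|v|=\ell}\mathbf 1\{v\notin V\}\,W_\ell^U.\tag{10}$$

We compare $W_\ell^U$ with $W_\ell$ by changing one field at a time. For a large constant $C$, define
$$g_r(T)=Ce^{6\beta D}\,\mathbb E[(X-X_{T(r)})^2\mid T]^{1/2}.$$
By Cauchy–Schwarz, $\mathbb Eg_r\lesssim\sqrt{\omega_r}$.

To change field $j$, condition on $T$, the times, the spine labels, and the observations in the other bushes. Both $|H_j|$ and $|H_j^U|$ are at most $h+\beta D_j$. So the weights before and after the change satisfy (3) with the same $W^{(j)}$. By the Lipschitz property, they differ by at most
$$CW^{(j)}|H_j-H_j^U|\lesssim W^{(j)}e^{2\beta D_j}\,|\tanh H_j-\tanh H_j^U|.$$

The set $U$ contains $B_j(r)$, where $r=\ell-1-j$. By the projection property and sign symmetry, the last factor has conditional second moment at most $\mathbb E[(X-X_{T(r)})^2\mid T=B_j]$. The two conditional mean weights are therefore within a factor $1+g_r(B_j)$ of each other. After all fields are changed,
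$$\Pi^{-1}\le\frac{\mathbb E[W_\ell^U\mid T,t]}{\mathbb E[W_\ell\mid T]}\le\Pi,\qquad \Pi=\prod_{j<\ell}\big(1+g_{\ell-1-j}(B_j)\big).\tag{11}$$

Next remove the factors of $\Pi$ one at a time. In the term containing $g_r(B_j)$, bound $f_\ell$ by its value when $B_j$ is a single vertex. Then apply (4) with $\mathcal S$ the one-vertex tree. This yields
$$\mathbb E[W_\ell f_\ell\Pi]\le P_\ell\,\mathbb E[W_\ell f_\ell],\qquad P_\ell=\prod_{r<\ell}(1+C\sqrt{\omega_r}).\tag{12}$$
Together, (10)–(12) give
$$\mathbb E(X-X_V)^2\lesssim\sum_{\ell>R}P_\ell\,\mathbb E[W_\ell f_\ell].$$

Take $V=T(R)$ and $f_\ell=1$ to get $\omega_R\lesssim\sum_{\ell>R}P_\ell\kappa^\ell$. Martingale convergence gives $\omega_r\to0$, so $P_\ell=e^{o(\ell)}$. Since $\kappa<1$, it follows that $\omega_R$ decays exponentially. Hence $\sup_\ell P_\ell<\infty$, which proves both upper bounds.

For the lower bound, keep only $\ell=R+1$ in (10). By (11), Cauchy–Schwarz and (12),
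$$\omega_R\gtrsim\mathbb E[W_\ell/\Pi]\ge\frac{(\mathbb EW_\ell)^2}{\mathbb E[W_\ell\Pi]}\gtrsim\kappa^R.\qquad∎$$

### C.3 Proof of Theorem 2

Theorem 1 of [WBL+21] states the following for fixed $R$ and $\eta>0$. There is $r$ such that, for large $n$, all information available to a uniform vertex under an $R$-local streaming algorithm comes from its ball of radius $r$, with probability at least $1-\eta$. Together with local convergence and Lemma A.1, this gives
$$\Delta_n(\mathcal A_R)\to\mathbb E(X-X_{V_R})^2,\qquad \Delta_n(\mathcal A_R^{\rm off})\to\omega_R.$$
The offline statement now follows from Lemma C.2.

For StreamBP, let $f_{R+i}$ be the bound in Lemma C.1. The size $|A(u_k)|$ is the variable $N_R$ built from $B_k,\dots,B_{k+R-1}$. By (2), (6) and Lemma A.3,
$$\mathbb E\big[W_{R+i}/|A(u_k)|\big]\lesssim\kappa^i\varepsilon_R\qquad(1\le k\le i).$$
Lemma C.2 then gives
$$\mathbb E(X-X_{V_R})^2\lesssim\varepsilon_R\sum_{i\ge1}i^3\kappa^i\lesssim\varepsilon_R.$$
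StreamBP has $R$-local updates, so Theorem 1 supplies the matching lower bound. ∎

## Appendix D. Analysis of the estimation accuracy

### D.1 Smoothness of the messages

We use the following case of [Li22, Theorem 1.5]. Let $\mu$ be a probability measure on $\mathrm{SL}_2(\mathbb R)$ whose support generates a Zariski dense subgroup. Assume $\int\|g\|^\eta\,d\mu<\infty$ for some $\eta>0$, and let $\pi$ be its stationary measure on the projective line. If $\varphi$ is $C^2$ with nonvanishing derivative near the support of $\pi$, then $|\int e^{it\varphi}d\pi|\le|t|^{-c}$ for some $c>0$ and all large $|t|$.

**Lemma D.1.**

1. *Conditionally on $T$ being infinite, $\xi$ has a density.*
2. *There is a set $\mathcal G$ of trees such that $\mathbb P(\xi\in dx,\,T\in\mathcal G)\ge c\,dx$ on $[-\beta,\beta]$. All trees in $\mathcal G$ have the same root degree and satisfy $|T(r)|\le Cd^r$ for every $r$.*

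*Proof.* Flipping the labels and observations in odd generations changes the sign of $\theta$ and preserves $(T,\xi)$. So assume $\theta>0$.

Condition on $T$ being infinite and $\tau_o=+1$. Starting at $o$, repeatedly follow the first child with an infinite subtree. The fields along this ray, multiplied by the labels on it, are i.i.d. and independent of those labels. Each step acts projectively on $(e^M,e^{-M})$ by
$$\begin{pmatrix}e^{H_j}&0\\0&e^{-H_j}\end{pmatrix}P,\qquad P=\frac1{2\sqrt\theta}\begin{pmatrix}1+\theta&1-\theta\\1-\theta&1+\theta\end{pmatrix}.$$
Let $\mu$ be the law of the product up to the first return of the label to $+1$. The conditional law of $[e^{\xi}:e^{-\xi}]$ is $\mu$-stationary.

The return time has a geometric tail and the fields have exponential moments, so the moment condition holds. The support of $\mu$ contains the one-step matrices with $H_0=\pm h$. The Zariski closure of the group they generate contains the diagonal subgroup and $P$. A proper algebraic subgroup containing the diagonal subgroup is triangular or consists of monomial matrices. Since $P$ has no zero entry, the closure is $\mathrm{SL}_2(\mathbb R)$.

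In the projective coordinate $x=\tanh M\in[-1,1]$, the function $F(M)=\operatorname{artanh}(\theta x)$ is smooth with nonzero derivative. By Li's theorem, the conditional characteristic function of $F(\xi)$ decays polynomially. A sum of sufficiently many independent copies therefore has a density. With positive probability the root has exactly that many children, all with infinite subtrees and with the root's label. So the absolutely continuous part of the law of $\xi$ has mass $p>0$.

One absolutely continuous summand makes an independent sum absolutely continuous. Hence $p\ge1-e^{-dp}$, which forces $p\ge1-q$. Finite trees contribute a countably supported measure of mass $q$. This proves part 1.

For part 2, choose $K$ so that
$$\mathcal K=\{T\text{ infinite},\ \sup_rd^{-r}|T(r)|\le K\}$$
has positive probability. This is possible by martingale convergence. The law of $F(\xi)$ restricted to $\mathcal K$ dominates $g(x)\,dx$ for some bounded nonzero $g\ge0$. With $\check g(x)=g(-x)$, the function $g*\check g$ is continuous and positive at zero. For large $k$, its $k$th convolution power is thus bounded below on $[-\beta-h,\beta+h]$.

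Let $\mathcal G$ be the set of trees whose root has $2k$ children, all with subtrees in $\mathcal K$. With positive probability exactly $k$ of these children share the root's label. This proves part 2. ∎

### D.2 Proof of Theorem 3: lower bounds

Put $\psi(x,x')=\min(|x|,|x'|)\mathbf 1\{xx'<0\}$, which is continuous. In the proof of Theorem 1, the conditional classification loss on $\mathcal L$ is at least $\alpha\psi(x,x')$. The same limiting argument gives
$$\liminf_n\big(Q_n^*-Q_n(\mathcal A)\big)\ge\alpha\,\mathbb E\sum_{|v|=R+1}\frac{\psi(X,X^v)}{|T(R+1)|}.\tag{13}$$

Under the spine law, write $X=\tanh(H_0+z)$ and $X^v=\tanh(H_0+z')$. Here $z,z'\in[-\beta,\beta]$ are determined by $T_{u_1}$ and its observations. Condition on these and on the spine labels. Integrating $H_0$ between $-z$ and $-z'$, Lemma D.1 gives
$$\mathbb E\big[\psi(\tanh(H_0+z),\tanh(H_0+z'));\,B_0\in\mathcal G\big]\gtrsim(z-z')^2.\tag{14}$$

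The difference $|z-z'|$ is at least $|\theta|$ times the change in $\tanh M_{u_1}$. When $B_0\in\mathcal G$, we also have $|T(R+1)|\lesssim d^R+|T_{u_1}(R)|$. By (5) and Cauchy–Schwarz, the right side of (13) is at least a constant times
$$\mathbb E\Big[\frac{W_R}{d^R+N_R^+}\Big]\ge\frac{(\mathbb EW_R)^2}{\mathbb E[W_R(d^R+N_R^+)]}\gtrsim(\kappa/d)^R.$$
The last step uses (4) and (6).

For offline BP, the limiting gap is $\frac12\mathbb E(|X|-|X_{T(R)}|)$. Given $T$, this gap is nonnegative and can only decrease when more observations are revealed. Restrict to trees that lie in $\mathcal G$ after the subtree of the root's last child is deleted. Reveal all observations outside that subtree.

Now apply (14), with $z$ and $z'$ the full and truncated contributions of the last child. The gap is at least $c\,\mathbb E(z-z')^2\gtrsim\omega_{R-1}\gtrsim\kappa^R$. ∎

### D.3 Proof of Theorem 3: upper bounds

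Let $V$ be $V_R$ or $T(R)$. For $u\in V$, put $X_u=\tanh M_u$. Let $\delta_u$ be the absolute difference between $X_u$ and the posterior mean of $\tau_u$ computed from $V\cap T_u$. As in Section C.3, the gap converges to the corresponding quantity on the tree, which is at most
$$\mathbb E[\delta_o;\ |X|\le\delta_o].\tag{15}$$
We follow the error down the tree until we meet a bush whose field has a bounded density.

**Three types of bush.** Fix a large integer $m$. Let $I_m\subseteq[-m,m]$ be the set where the density in Lemma D.1 is at most $m$. Remove from it the countably many values that $\xi$ takes on finite trees. Call a bush:

- *short* if its height is at most $m$;
- *smooth* if its root has a child $w$ with $\tau_wM_w\in I_m$;
- *exceptional* otherwise.

The first two types are disjoint. As $m\to\infty$, their probabilities tend to $q$ and $1-e^{-d(1-q)}=1-q$. So the probability of an exceptional bush tends to zero. We will choose $m$ depending only on $a,b,\alpha$, and may assume $R>m$.

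**A path carrying the error.** Put $L=R-m$. If $\delta_o>0$, construct $u_0,\dots,u_L$ by always moving to a child with the largest $\delta$. This is possible because $T(R)\subseteq V$. Every short bush of this path lies in $V$.

Suppose the first smooth bush is $B_j$, and put $u=u_{j+1}$. Each maximal run of short bushes before $j$, of length $k$, has a factor $|\theta|^kZ_k^{-2}$ computed from its fields. Let $J$ be the product of these factors. By Lemma A.2, a run multiplies both errors and derivatives by its factor, up to a constant.

At a non-short bush $B_k$, the choice of the path gives
$$\delta_{u_k}\le C(D_k+1)\,\delta_{u_{k+1}}.$$
Also, the derivatives of $X_{u_k}$ with respect to $X_{u_{k+1}}$ and to $H_k$ have absolute value at least $e^{-C(D_k+1)}$.

There are no more runs than non-short bushes among $B_0,\dots,B_j$. So there is a constant $C_1$, independent of $m$, such that
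$$\delta_o\le\Lambda J\delta_u,\qquad \Big|\frac{\partial X}{\partial H_j}\Big|\ge\frac J\Lambda,\qquad \Lambda=\prod_{\substack{k\le j\\ B_k\text{ not short}}}e^{C_1(D_k+1)}.\tag{16}$$
The derivative bound holds along any path, throughout the interval $|H_j|\le h+\beta D_j$. Note also that $J\le|\theta|^s$, where $s$ is the number of short bushes before $j$.

**Removing the dependence of $\delta_u$ on the bushes.** For offline BP, put $\delta_u^*=\delta_u$. This depends only on $T_u$ and its observations, and $\mathbb E(\delta_u^*)^2=\omega_{R-j-1}$.

For StreamBP, let $U_t$ consist of $u$ and the vertices whose chain to $u$ is complete by time $t$. These sets are nested and depend only on $T_u$ and its arrival times. The set $V_R\cap T_u$ is one of them: take $t$ to be the latest starting time of a chain from $u$ to $o$. By (F2), it contains $V'=V_{R-j-1}(T_u)$.

Let $\delta_u^*$ be the supremum of the errors at $u$ over all $U_t\supseteq V'$. Then $\delta_u\le\delta_u^*$. Doob's $L^2$ inequality, applied given the tree and the times, yields
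$$\mathbb E(\delta_u^*)^2\le9\,\mathbb E(X-X_{V_{R-j-1}})^2.$$

Put $\rho=\kappa/d$ for StreamBP and $\rho=\kappa$ for offline BP. By Theorem 2 and (1), in both cases
$$\mathbb E(\delta_u^*)^2\lesssim\rho^{R-j}.\tag{17}$$
By sign symmetry, $\delta_u^*$ is independent of the spine labels and of $B_0,\dots,B_j$ and their observations.

**Integrating over the smooth field.** Put $\eta=\Lambda J\delta_u^*$. Bound the integrand in (15) by $\eta\mathbf 1\{|X|\le\eta\}$. Then sum over all paths of length $j+1$ whose first smooth bush is $B_j$, and pass to the spine law.

Let $w$ be the first child that makes $B_j$ smooth. Condition on $\tau_w$ and on everything outside $T_w$. This fixes $\eta,J,\Lambda$, and leaves $H_j$ with a density bounded by some constant $K_m$. Since $X$ is monotone in $H_j$, (16) bounds the conditional probability of $|X|\le\eta$ by $2K_m\eta\Lambda/J$.

The contribution of index $j$ to (15) is therefore at most
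$$2K_m\,d^{j+1}\,\mathbb E\big[\Lambda^3J(\delta_u^*)^2;\ B_j\text{ is the first smooth bush}\big]\lesssim K_m\,\varrho_m^{\,j}\,\rho^{R-j}.$$
Here we used independence of the bushes and (17), and we set
$$\varrho_m=d\Big(|\theta|q+\mathbb E\big[e^{3C_1(D_0+1)};\,B_0\text{ exceptional}\big]\Big).$$

If none of the first $L$ bushes is smooth, define $\Lambda$ and $J$ from all of them. The same argument gives $\delta_o\lesssim\Lambda J$, so this case contributes at most $C\varrho_m^L$.

As $m\to\infty$, we have $\varrho_m\to d|\theta|q$. By (1), we can fix $m$ with $\varrho_m<\kappa/d\le\rho$. Summing the geometric series over $j$ bounds (15) by $C\rho^R$. Together with Section D.2, this proves Theorem 3. ∎
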